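# FlowRank at Its Limit: A Sharp Neighborhood Threshold for Recovering Density Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The CoreSPECT clustering framework of Mukherjee, Bae and Zhang orders points from core to periphery with FlowRank, a score computed from random walks that climb the density along the $r$-nearest-neighbor graph. Its clustering guarantee assumes that this order preserves the density layers. We determine when it does, for a Poisson sample of mean size $n$ from a fixed positive Morse density $p$ on $\mathbb R^d$, $d\ge2$, with exact density values and $r=o(n)$.

If $p$ is not radially symmetric, untruncated FlowRank correctly orders almost all pairs within clusters **if and only if**
$$r-\tfrac1d\log_2\tfrac{n}{\log n}\to+\infty .$$

We also find what FlowRank computes below this threshold. If $r\to\infty$ while the difference above tends to $-\infty$, it ranks points by $\|\nabla p^{-1/d}\|$, and so places the saddles between clusters in the core. The same happens when walks are truncated after $\log n$ steps, whenever $r\to\infty$ and $r=o(n/\log^d n)$.

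## 1 Introduction

Many clustering algorithms move each data point uphill in density until it reaches a peak [3, 4, 5]. CoreSPECT [1], building on relative centrality [2], uses such climbs to *rank* the data. A walk repeatedly moves to a random denser point among its $r$ nearest neighbors. The FlowRank of a point is its density divided by the expected density at the end of its walk. The top-ranked points are clustered first, and their labels are passed down the ranking.

In the layered model of [1], and given the exact density, a constant $r$ gives score $1$ to exactly the core points [1, Theorem 1]. That constant grows with the width of a layer measured in sample spacings, so the result does not cover a fixed density with $n\to\infty$. The clustering guarantee [1, Theorem 3] then *assumes* a layer-preserving ranking. We ask how large $r$ must be for FlowRank to supply one.

The closest consistency results for climbing over sample points [6, 7, 8] concern other rules and allow estimated densities. They give sufficient conditions, at scales much larger than $(\log n/n)^{1/d}$, where every neighborhood is well populated. Work on greedy routing and search [9, 10] gives thresholds related to the disappearance of dead ends. FlowRank starts working much earlier: at its threshold the graph still has $n^{1-1/d+o(1)}$ false peaks. We therefore need the rate at which these peaks capture a walk.

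### 1.1 Contributions

All results concern the smooth model of Section 2, with exact density values, fixed $d\ge2$ and $r=o(n)$.

1. **A lower bound with a matching upper bound.** For every density in the model that is not radially symmetric, untruncated FlowRank is asymptotically layer-preserving exactly when $r-\frac1d\log_2(n/\log n)\to\infty$ (Theorem 2). This locates the threshold up to a bounded number of neighbors.

2. **The limit of the score.** When $r$ and the truncation length both diverge, we find the first-order behavior of FlowRank above, at and below the threshold (Theorem 1). Away from critical points, a walk is captured at rate $(c_d+o(1))2^{-r}$ per step.

3. **What enters the core.** When these walks travel a vanishing distance, any fixed top fraction of the ranking contains almost all sample points near every critical point, including those on cluster boundaries (Corollary 1). Removing all false scores of $1$ from a region takes about $\log_2n$ neighbors, which is $d$ times the ranking threshold (Proposition 1).

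The main new step is the capture estimate of Appendices A.2 and A.3. The other ingredients are familiar. Fluid limits for navigation on random points appear in [11, 12]. Isolated groups of $r+1$ points are the standard obstruction to connectivity of nearest-neighbor graphs [13], and trapping of a different nearest-neighbor walk is studied in [14]. We identify the exponential law by a test-function identity, in the manner of Stein's method.

## 2 Model formulation and the FlowRank threshold

We use a smooth counterpart of the layered model of [1].

**The density.** Fix $d\ge2$. The density $p:\mathbb R^d\to(0,\infty)$ vanishes at infinity and has bounded, uniformly continuous derivatives up to order two. It is *Morse*: its Hessian is nonsingular at every critical point.

**Clusters and layers.** A *cluster* is the basin of attraction of a mode under gradient ascent. Clusters are open. Every ascent line converges to a critical point, and the clusters cover almost all of $\mathbb R^d$ [6, Lemmas 2.1 and 2.2]. The layers of a cluster are the level sets of $p$ in it.

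**The sample.** $X$ is a Poisson process with intensity $\mu(dy)=np(y)\,dy$. The parameters are $1\le r=r(n)=o(n)$ and a truncation length $1\le T=T(n)\le\infty$.

### 2.1 The FlowRank score

Given $x$, take $X\cup\{x\}$ as the vertex set. The *neighbors* of a vertex are the $r$ other vertices nearest to it. A vertex with no neighbor of higher density is a *sink*. Starting from $W_0=x$, let $W_{k+1}$ be a uniformly random higher-density neighbor of $W_k$. At some time $\zeta$ the walk reaches a sink, where it stays. Following [1, Algorithms 1 and 2],
$$\mathsf{FR}(x)=\frac{p(x)}{\mathbf E_X\,p(W_{\zeta\wedge T})}.$$
Here $\mathbf P_X,\mathbf E_X$ refer to the walk with the sample fixed. We write $\mathbb P,\mathbb E$ when all randomness is averaged.

The following relaxes [1, Definition 1] by allowing a vanishing fraction of errors.

**Definition 1 (Asymptotically layer-preserving).** FlowRank is *asymptotically layer-preserving* if the expected number of pairs $y,y'\in X$ in a common cluster with $p(y)>p(y')$ and $\mathsf{FR}(y)\le\mathsf{FR}(y')$ is $o(n^2)$.

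### 2.2 What FlowRank computes

Let $\omega_d$ be the volume of the unit ball, and put
$$\rho=\Big(\frac{r}{\omega_dn}\Big)^{1/d},\qquad \rho_y=\rho\,p(y)^{-1/d},\qquad \theta_n=\rho\min\{T,2^r\}.$$
Thus $\rho_y$ is the typical neighborhood radius at $y$. Let $U$ be uniform on the half-ball $B^+=\{\|u\|\le1,\ u_d\ge0\}$, and let $b_d=\mathbb EU_d$. Define $\gamma_x$ by
$$\gamma_x(0)=x,\qquad \dot\gamma_x=v(\gamma_x),\qquad v=b_d\,p^{-1/d}\,\nabla p/\|\nabla p\|,$$
holding it at the mode once it arrives.

**Theorem 1 (Limit of the score).** *There is a constant $c_d\in(0,\infty)$, depending only on $d$, with the following property. Let $r,T\to\infty$. Let $x$ lie in the cluster of the mode $x^*$, with $x\ne x^*$. Put $\Lambda=\min\{T,2^r\xi/c_d\}$, where $\xi$ is exponential with mean one. Then*
$$\frac{\mathbf E_X\,p(W_{\zeta\wedge T})-p(x)}{\mathbb E\,p(\gamma_x(\rho\Lambda))-p(x)}\to1\quad\text{in probability.}\tag{1}$$
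*In particular, the following limits hold in probability.*

- *(a) If $\theta_n\to\infty$, then $\mathsf{FR}(x)\to p(x)/p(x^*)$.*
- *(b) If $T=\infty$ and $\theta_n\to\theta\in(0,\infty)$, then $\mathsf{FR}(x)\to p(x)/\mathbb E\,p(\gamma_x(\theta\xi/c_d))$.*
- *(c) If $\theta_n\to0$, then $(1-\mathsf{FR}(x))/(\rho\,\mathbb E\Lambda)\to d\,b_d\,\|\nabla p^{-1/d}(x)\|$.*

The proof occupies Appendices A.1 to A.5. Case (a) is the relative density that FlowRank is meant to estimate. In case (c) the scores tend to $1$, but their order has a deterministic limit.

### 2.3 When the layers are preserved

**Theorem 2 (Sharp threshold).** *Suppose $p$ is not radially symmetric about any point, as holds whenever it has two or more modes. With $T=\infty$, FlowRank is asymptotically layer-preserving if and only if*
$$r-\frac1d\log_2\frac n{\log n}\to+\infty.\tag{2}$$
*With $T=\lceil\log n\rceil$, it is not asymptotically layer-preserving for any $r\to\infty$ with $r=o(n/\log^dn)$.*

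The proof is in Appendix A.6. Truncation at $\log n$ steps is used in the runtime analysis of [1], but it can be avoided. Given the graph, one pass in order of decreasing density computes all untruncated expectations exactly. For $r=\lceil\log_2n\rceil$ this takes $O(n\log n)$ expected time.

### 2.4 What enters the core

**Corollary 1.** *Let $r,T\to\infty$ and $\theta_n\to0$, and fix $\alpha\in(0,1)$. Every critical point has a neighborhood in which all but $o_{\mathbb P}(n)$ sample points are among the $\alpha n$ highest ranked. If $p$ has at least two modes, some critical point lies on the boundaries of two clusters.*

In this case the selected core contains points of different clusters at vanishing distance. The core-clustering step of [1] is analyzed under the assumption that cores are well separated.

**Proposition 1 (False scores of one).** *Let $B$ be a closed ball without critical points, and let $S_n$ count the sample points in $B$ with score $1$. If $r-\log_2n\to+\infty$, then $\mathbb P(S_n=0)\to1$. If $r-\log_2n\to-\infty$, then $S_n\to\infty$ in probability. If in addition $r\to\infty$, then $S_n=(1+o_{\mathbb P}(1))2^{-r}\mu(B)$.*

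Both statements are proved in Appendix A.7.

## 3 Conclusion

For a fixed density in our model without radial symmetry, no constant neighborhood size lets FlowRank recover the layers, even with exact density values. A walk needs on the order of $(n/r)^{1/d}$ steps to reach a mode, and it survives on the order of $2^r$. The untruncated ranking is correct precisely when the second number dominates. Appendix B lists the limitations of the analysis.

## A Detailed Setup and Complete Proofs

We use two standard tools. The *Mecke formula* [15, Chapter 4] states that, for nonnegative or integrable $F$,
$$\mathbb E\sum_{S\subset X,\,|S|=k}F(S,X)=\frac1{k!}\int\mathbb EF(S,X\cup S)\,\mu^k(dS).$$
The *VC inequality* [16, Chapters 12 and 13] concerns $N$ i.i.d. points and a class of sets of VC dimension $D$. It states that some empirical frequency deviates from its mean by more than $\varepsilon$ with probability at most $8(N+1)^De^{-N\varepsilon^2/32}$.

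In A.1 to A.5 we assume that $r\to\infty$ and that $n$ is large. The positive constants $c,C$ do not depend on $n,r,T$. Balls are closed.

### A.1 The walk away from sinks

Fix a non-critical point $x$ and a compact set $K$ with $x$ in its interior. Suppose $K$ has a compact neighborhood $K'$ without critical points. The point $x$ is always a vertex, and we omit it from the notation.

For a vertex $y$, let $R(y)$ be the distance to its $r$-th neighbor and let $m(y)$ be its number of higher neighbors. We call $B(y,R(y))$ its *neighbor ball*. The vertex is

- *narrow* if $R(y)\le2\rho_y$;
- *wide* if $R(y)>r\rho$;
- *regular* if it is narrow, $m(y)>0$, and the mean step from $y$ is within $C(r^{-1/3}+\rho)\rho$ of $\rho v(y)$.

**Lemma 1.** *The following bounds hold uniformly for $z\in K'$ inserted as a vertex.*

*(i) $\mathbb P(z\text{ not narrow})\le4^{-r}$ and $\mathbb P(z\text{ not regular})\le e^{-cr^{1/3}}$. If $r\le2\log_2n$, then $\mathbb P(z\text{ wide})\le e^{-cr^3}$.*

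*(ii) The probability $q(z)$ that $z$ is a narrow sink is at most $(\frac12+C\rho)^{r-1}$. If $r\le2\log_2n$ and $\|z-x\|>2\rho_z$, then $q(z)=(1+o(1))2^{-r}$.*

*Proof.* We have $\mu(B(z,2\rho_z))\ge3.9r$, and $3.9-1-\ln3.9>\ln4$. If $r\le2\log_2n$, we also have $\mu(B(z,r\rho))\ge cr^{d+1}$. Poisson Chernoff bounds give both claims about radii. They also give $R(z)/\rho_z=1+O(r^{-1/3}+\rho)$, except with probability $e^{-cr^{1/3}}$.

Ignore $x$ for the moment. Given $R(z)=s\le2\rho_z$, the neighbors are independent: $r-1$ have density proportional to $p$ in $B(z,s)$, and one has density proportional to $p$ on its boundary. By Taylor's theorem each is lower than $z$ with probability $\frac12+O(\rho)$. Conditioned to be lower, or higher, its law is within $O(\rho)$ in total variation of the uniform law on the corresponding half.

This gives (ii), and Hoeffding's inequality gives regularity. Adding $x$ replaces at most one neighbor and cannot increase $R(z)$. ∎

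Given a horizon $M\le\infty$, let $\sigma$ be the first $k$ such that $k=M$, or $W_k\notin K$, or $W_k$ is wide. Put $\kappa=\zeta\wedge\sigma$, and note that $\mathbb E\kappa\le n$.

Let $\mathcal V_z$ be the event that the walk visits $B(z,r^2\rho)$ by time $\kappa$. At a vertex $y$, the stopped walk consults only $B(y,r\rho)$. Hence
$$\mathbf P_X(\mathcal V_z)\text{ depends only on }X\setminus B(z,r^2\rho/2),\qquad\int\mathbb P(\mathcal V_z)\,\mu(dz)\le r^C(\mathbb E\kappa+1).\tag{3}$$
The inequality follows by summing the $\mu$-masses of the balls of radius $r^2\rho$ around $W_0,\dots,W_\kappa$.

**Lemma 2.** *Suppose a property of an inserted vertex $z\in K$ depends only on $X\cap B(z,r^2\rho/2)$ and always has probability at most $\delta$. Then the expected number of $k\le\kappa$ for which $W_k\in K$ has the property is at most $\delta r^C(\mathbb E\kappa+1)$.*

*Proof.* Visiting $z$ requires $\mathcal V_z$. By the Mecke formula and the independence in (3), the expectation is at most $\delta+\delta\int\mathbb P(\mathcal V_z)\,\mu(dz)$. ∎

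**Lemma 3 (Fluid limit).** *Fix $s_0>0$ with $\gamma_x[0,s_0]$ in the interior of $K$. Let $M\to\infty$, $M\rho\le s_0$ and $M=O(2^r)$. Then $\max_{k\le\kappa}\|W_k-\gamma_x(k\rho)\|=o_{\mathbb P}(M\rho)$, and $\mathbb P(\sigma=M)\to1$.*

*Proof.* Steps before $\kappa$ have length at most $r\rho$. By Lemmas 1 and 2, the number $I$ of these steps that start at irregular vertices satisfies
$$r\,\mathbb EI=o(\mathbb E\kappa+1).\tag{4}$$
The other steps have length $O(\rho)$ and conditional mean $\rho v(W_k)+o(\rho)$. Doob's inequality therefore gives
$$\max_{k\le\kappa}\Big\|W_k-x-\rho\sum_{i<k}v(W_i)\Big\|=O_{\mathbb P}(\rho\sqrt M)+o_{\mathbb P}(M\rho).$$
Since $v$ is Lipschitz on $K$, Gronwall's inequality proves the first claim. In particular, leaving $K$ by time $\kappa$ has probability $o(1)$. A wide vertex in $K$ is not narrow, so meeting one has probability at most $4^{-r}r^C(M+1)=o(1)$. ∎

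### A.2 Capture by a single sink

In this subsection the typical neighborhood radius is $1$, and "higher" refers to the last coordinate, called the height. Let $\lambda$ be Lebesgue measure divided by $\omega_d$.

**The free walk.** This walk has i.i.d. steps distributed as $U$. Let $\mathcal Pf(y)=\mathbb Ef(y+U)$, and let $\pi(y)$ be the probability that the free walk from $y$ visits $B(0,7)$. Then
$$\pi(y)\le Ce^{-c\|y\|}\ \text{ if }y_d\ge-5,\qquad\pi(y)\to0\ \text{ as }\|y\|\to\infty.\tag{5}$$
Indeed, if $y_d$ is bounded below, the time needed to exceed height $7$ has an exponential tail. If $y_d\to-\infty$, the first time $J$ above height $-7$ satisfies $J/|y_d|\to1/b_d$. By Anscombe's central limit theorem for random sums, the lateral displacement at time $J$, divided by $|y_d|^{1/2}$, tends to a nondegenerate Gaussian in $\mathbb R^{d-1}$. Only a tight number of further steps stay below height $7$. Since $d\ge2$, this proves (5).

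**The environment of a sink.** All $r$ neighbors of a sink lie below it. Accordingly, let $\nu$ have density $0$ on $B^+$, density $2$ on $-B^+$, and density $1$ elsewhere, relative to $\lambda$.

Define $R_\nu(y)$ by $\nu(B(y,R_\nu(y)))=1$. Since $\lambda(A)-\frac12\le\nu(A)\le2\lambda(A)$, we have $0.6<R_\nu<1.3$. The solution is unique because $B^+$ contains no sphere of radius above $\frac12$. Inclusion of balls shows that $R_\nu$ is $1$-Lipschitz. Put
$$A(y)=B(y,R_\nu(y))\cap\{u_d>y_d\},\qquad m_\nu(y)=\nu(A(y)).$$
Then $m_\nu$ is Lipschitz, and
$$m_\nu(y)\ge c\min\{1,\|y\|\}.\tag{6}$$

To prove (6), first let $y_d\ge0$. Reflection shows that $\nu\le\lambda$ on balls centered at $y$. So $R_\nu(y)\ge1$, and $m_\nu(y)\ge\lambda((y+B^+)\setminus B^+)\ge c\min\{1,\|y\|\}$.

Now let $y=(y',-\delta)$ with $\delta>0$. The slab just above $y$ gives $m_\nu(y)\ge c\min\{1,\delta\}$. Comparison with $(y',0)$ gives $m_\nu(y)\ge c\min\{1,\|y'\|\}-C\delta$. Together these prove (6).

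The *$\nu$-chain* $(\bar W_k)$ moves from $y\neq0$ according to $\nu$ conditioned on $A(y)$. From points with $\|y\|\ge2$ its step is a free step. Define
$$h(y)=\frac{\mathbf 1\{y_d<0,\ \|y\|<R_\nu(y)\}}{m_\nu(y)},\qquad g(y)=\mathbb E_y\sum_{k\ge0}h(\bar W_k).$$
The set $\{\|y\|=R_\nu(y)\}$ meets each ray from $0$ at most once, since the balls $B(y,\|y\|)$ are nested along a ray. So $h$ is continuous almost everywhere.

**Finite configurations.** Let $\mathcal A$ consist of the intersections of a ball of radius at most $10$ with an axis-parallel box. Boxes may be unbounded, and each face may be open or closed. This class has finite VC dimension. A finite set $Y=Y_r$ *follows* $\nu$ if, for a fixed constant $C$,
$$\big|\,|Y\cap A|/r-\nu(A)\big|\le Cr^{-1/3}\quad\text{for all }A\in\mathcal A\text{ inside }B(0,r).$$
Following $\lambda$ is defined likewise. In the next two lemmas, we run the ascending walk on $Y$ and kill it when it leaves $B(0,r/2)$.

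**Lemma 4.** *Let $Y$ follow $\lambda$ or $\nu$, and start the walk at vertices $y_r\to y$. In the $\nu$ case assume $y\ne0$.*

*(i) Any fixed number of steps converges in law to the free walk or the $\nu$-chain, respectively.*

*(ii) Count the visits to vertices of height at most $7$, excluding in the $\nu$ case those in $B(0,a)$, where $a\in(0,1]$ is fixed. This count has an exponential tail, uniformly over starting points in a bounded set. The probability of being killed before exceeding height $7$ is at most $Ce^{-cr}$.*

*Proof.* We treat $\nu$; the same argument applies to $\lambda$, with radius $1$ and upper mass $\frac12$ everywhere.

The neighbor ball of $w\in Y\cap B(0,r/2)$ has radius in $[0.6,1.3]$ and $\nu$-mass $1+O(r^{-1/3})$. It is concentric with $B(w,R_\nu(w))$, so the two differ by $\nu$-mass $O(r^{-1/3})$. Thus, for every box $D$, the vertex $w$ has $r\nu(A(w)\cap D)+O(r^{2/3})$ higher neighbors in $D$. With $\eta=r^{-1/4}$, (6) gives
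$$m(w)\ge cr\min\{1,\|w\|\}\qquad\text{for }\eta\le\|w\|\le r/2.\tag{7}$$
The transition laws therefore converge along any sequence $w_r\to w\ne0$. The $\nu$-chain avoids $0$ almost surely, so (i) follows.

At most $(Ct+o(1))r$ neighbors of $w$ lie within height $t$ above it. By (7), each counted visit raises the walk by some $t(a)>0$ with probability at least $\frac12$. This gives the exponential tail. Being killed before exceeding height $7$ requires at least $r/4$ counted visits. ∎

Vertices very near the sink need a separate bound. Let $Q=\{(u',u_d):\|u'\|\le\frac14,\ -\frac14\le u_d<0\}$. Suppose $Y$ follows $\nu$ and has a sink at $0$. Then every other vertex $w$ with $\|w\|<\eta$ lies in $Q$. Let $k(w)$ be its rank in $Y\cap Q$, counted from the top. Its neighbor ball contains $Q\cup\{0\}$, so
$$m(w)\ge k(w)\ge1.\tag{8}$$
Put $\Xi=\prod_{0<\|w\|<\eta}(1+1/k(w))$.

**Lemma 5 (Capture probability).** *Let $Y$ follow $\nu$ and have a sink at $0$. Start at vertices $y_r\to y$ with $2\le\|y_r\|\le6$, and let $G(w)$ be the probability of visiting $w$. Then $G(0)\le C\Xi/r$. If $\Xi\to1$, then $rG(0)\to g(y)$.*

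*Proof.* We have $|Y\cap B(0,s)|/r\le2s^d+Cr^{-1/3}$ for $s\le1$. By (7) and summation by parts,
$$\sum_{\eta\le\|w\|\le a}\frac1{m(w)}\le C(a^{d-1}+r^{-1/12})\qquad(\eta\le a\le1).\tag{9}$$

List the vertices of $B(0,1)$ of height at most $0$ as $w_1,w_2,\dots$, by increasing height. By (7) and Lemma 4(ii), the probability of entering $w_i$ directly from outside $B(0,1)$ is at most $C/r$. Hence
$$G(w_i)\le \frac Cr+\sum_{j<i}\frac{G(w_j)}{m(w_j)}.$$
Induction, (8) and (9) give
$$G(w_i)\le\frac Cr\prod_{j<i}\Big(1+\frac1{m(w_j)}\Big)\le\frac{C\Xi}r.\tag{10}$$
This includes the bound on $G(0)$.

Next, $rG(0)=\sum_wG(w)\,r/m(w)$, where $w$ ranges over the vertices having $0$ as a higher neighbor. By (8), (9) and (10), the terms with $\|w\|\le a$ total at most $C\Xi(a^{d-1}+r^{-1/12}+\Xi-1)$.

For the other terms, $r/m(w)\le C/a$. By (10) and Lemma 4(ii), the expected number of visits below height $0$ is at most $C\Xi$. So the walk is still below height $0$ at time $J$ with probability at most $C\Xi/J$. By the Markov property and Lemma 4(ii), visits after time $J$ contribute at most $C_a\Xi/J$.

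If $\Xi\to1$, Lemma 4(i) now yields
$$\limsup_{r\to\infty}\Big|rG(0)-\mathbb E_y\sum_{k\le J}h(\bar W_k)\mathbf 1\{\|\bar W_k\|>a\}\Big|\le Ca^{d-1}+C_a/J.$$
Let $J\to\infty$ and then $a\to0$, using monotone convergence. ∎

**A random sink meets these conditions.** Condition a Poisson process of intensity $r\lambda$, with $0$ added, on $0$ being a sink. We call this the *flat sink configuration*. Here $rR(0)^d$ has the Gamma$(r,1)$ law. Given $R(0)$, there are $r-1$ uniform points in the lower half of the neighbor ball and one on its lower hemisphere. The process outside the ball is unchanged.

By Chernoff bounds and the VC inequality, applied in $r^C$ balls of bounded radius, this configuration follows $\nu$ except with probability $e^{-cr^{1/3}}$. Condition on $R(0)\ge\frac12$ and on the heights of the at most $r$ points in $Q$. Their lateral positions are independent and uniform, so the conditional mean of $\Xi$ is at most $\prod_{k\le r}(1+(4\eta)^{d-1}/k)=1+o(1)$. Thus
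$$\mathbb E[\Xi-1;\ Y\text{ follows }\nu]\to0.\tag{11}$$
On this event we also have $1\le\Xi\le r+1$.

**The constant $c_d$.** By (11), sequences as in Lemma 5 with $\Xi\to1$ exist. So $g\le C$ on $\{2\le\|y\|\le6\}$, and the Markov property gives $g\le C\pi$ on $\{\|y\|\ge2\}$. On that set $g=\mathcal Pg$, so $g$ is continuous on $\{\|y\|\ge3\}$. Also $g=0$ where $y_d\ge0$.

Let $\chi$ be continuous and radial, equal to $0$ on $B(0,3)$ and to $1$ outside $B(0,4)$. Set
$$\tilde g=\chi g,\qquad\psi=\tilde g-\mathcal P\tilde g,\qquad c_d=\int\psi\,d\lambda.$$
The function $\psi$ is continuous, supported in $B(0,5)$, and invariant under orthogonal maps fixing $e_d$. Since $\mathcal P^k\tilde g\to0$ pointwise,
$$\sum_{k\ge0}\mathcal P^k\psi=\tilde g.\tag{12}$$
By (5), $\tilde g$ is integrable on $\{y_d>-5\}$. Integrating $\psi$ over this half-space gives
$$c_d=\mathbb E\int_{-5<y_d\le-5+U_d}g\,d\lambda.$$
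This is positive, because from near $-4.5e_d$ the chain can reach a neighborhood of $-e_d/2$, where $h>0$.

### A.3 The lifetime of the walk

Let $Z=K'\setminus B(x,r^2\rho)$, and let $\tau_z$ be the first time the walk is in $B(z,6\rho_z)$. Let $\mathcal E$ be the event that the final sink $W_\zeta$ lies in $Z$, is narrow, and satisfies $\tau_{W_\zeta}\le\kappa$.

**Lemma 6 (Capture rate).** *Let $r\le2\log_2n$ and $M\le\infty$. Let $f$ be a fixed bounded Lipschitz function, and let $\Phi=\mathbf E_XF_n(\zeta)$ for uniformly bounded functions $F_n$. Then*
$$\mathbb E\big[\Phi f(2^{-r}\zeta);\mathcal E\big]=c_d\,\mathbb E\Big[\Phi\int_0^{2^{-r}\kappa}f\Big]+o(1+2^{-r}\mathbb E\kappa).\tag{13}$$
*Moreover, $\mathbb P(\{\zeta<\sigma\}\setminus\mathcal E)=o(1+2^{-r}\mathbb E\kappa)$.*

*Proof.* Call a term *negligible* if it is $o(1+2^{-r}\mathbb E\kappa)$. On $\{\zeta<\sigma\}\setminus\mathcal E$, the final sink is either not narrow or is a narrow sink in $B(x,r^2\rho)$. By Lemmas 1 and 2 these events have probability at most $4^{-r}r^C(\mathbb E\kappa+1)$ and $r^C2^{-r}$. This proves the last claim.

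**Step 1: Planting a sink.** Whether $z\in Z$ is a narrow sink depends only on $X\cap B(z,2\rho_z)$. Form $X^z$ by adding $z$ and replacing this part of $X$ with an independent copy conditioned on that event. By the Mecke formula, the left side of (13) equals
$$\int_Zq(z)\,\mathbb E\Big[\Phi(X^z)\,\mathbf E_{X^z}\big[f(2^{-r}\zeta);\,W_\zeta=z,\ \tau_z\le\kappa\big]\Big]\mu(dz).\tag{14}$$

We use the coordinates $\phi_z(y)=O_z(y-z)/\rho_z$, where $O_z$ is a measurably chosen rotation taking the direction of $\nabla p(z)$ to $e_d$. On $B(0,r)$, the sample has intensity $r(1+O(r\rho))\lambda$. There, two points whose heights differ by at least $\sqrt\rho$ are ordered in the same way by height and by $p$.

Call $z$ *good* if the following hold:

- $\phi_z(X)$ follows $\lambda$, and the same count estimate holds for the sets $A\setminus B(0,2)$;
- the heights of the points of $(\phi_z(X)\cup\{0\})\cap B(0,r)$ differ pairwise by at least $\sqrt\rho$.

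Goodness depends only on $X\cap B(z,r\rho_z)$. Since $\rho\le e^{-cr}$, it fails with probability at most $e^{-cr^{1/3}}$. The event $\{\tau_z\le\kappa\}$ implies $\mathcal V_z$. So by (3), bad $z$ contribute negligibly to (14).

**Step 2: Planting hardly changes $\Phi$.** Let $z$ be good and fix $s\ge6$. The neighbor ball of a vertex outside $B(0,s)$ cannot meet $B(0,s-2)$. Otherwise it would contain a ball of radius $2$ inside $B(0,s+2)$, which holds more than $3r$ points.

Taking $s=6$ shows that the walks in $X$ and $X^z$ can be coupled to agree through time $\tau_z$, together with the event $\{\tau_z\le\kappa\}$. The entry point $y$ satisfies $4\le\|y\|\le6$.

For larger $s$, the walk must visit $\{s-2\le\|y\|\le s\}$ before $\tau_z$. Lemma 4 and compactness give
$$\mathbf P_X(\tau_z<\infty)\le\sup_{\|y\|\ge s-2}\pi(y)+o(1).$$
Letting $s\to\infty$ and using (5), this probability is $o(1)$. Hence $\Phi(X^z)=\Phi(X)+o(1)$, uniformly over good configurations and planted points.

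**Step 3: Capture after entry.** By the proof of Lemma 1, the planted points have a law within $O(r\rho+4^{-r})$ in total variation of the flat sink configuration in $B(0,2)$. Fix $X$ for which $z$ is good. Except with probability $e^{-cr^{1/3}}$, the set $\phi_z(X^z)$ follows $\nu$ and its heights in $B(0,r)$ remain $\sqrt\rho$-separated. The estimate (11) also carries over, because $\Xi\le r+1$.

By Lemma 4(ii), reaching the sink after leaving $B(0,r/2)$ has probability $O(e^{-cr})$. Reaching it without leaving takes at most $r^C$ steps, during which $f(2^{-r}\cdot)$ changes by $o(1)$. Suppose the walk enters at $y$ at time $t$. By Lemma 5 and (11), the mean of $f(2^{-r}\zeta)\mathbf 1\{W_\zeta=z\}$ over the planted points and the remaining walk is
$$r^{-1}\big(f(2^{-r}t)\,\tilde g(y)+o(1)\big).$$
The error is uniform, by compactness of the entry annulus and continuity of $g$ on it. Finally, $r^{-1}\int_Z\mathbb P(\tau_z\le\kappa)\,\mu(dz)\le C(\mathbb E\kappa+1)$. So, up to a negligible term, (14) equals
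$$\frac{2^{-r}}r\int_Z\mathbb E\big[\Phi\,f(2^{-r}\tau_z)\,\tilde g(\phi_zW_{\tau_z});\ \tau_z\le\kappa,\ z\text{ good}\big]\mu(dz).\tag{15}$$
This expression involves only the original sample.

**Step 4: Summing along the path.** By Lemma 4, (12) and the Markov property at $\tau_z$, we may replace $f(2^{-r}\tau_z)\tilde g(\phi_zW_{\tau_z})$ in (15) by
$$\sum_{\tau_z\le k<\zeta}f(2^{-r}k)\,\psi(\phi_zW_k).$$
For good $z$ this sum has at most $Cr$ nonzero terms, so the killing in Lemma 4 does not matter.

We next change the range of summation to $k<\kappa$. Terms with $k<\tau_z$ vanish. A nonzero term with $k\ge\kappa\ge\tau_z$ requires one of two events:

- The walk leaves $B(0,r/2)$ after $\tau_z$ and returns to $B(0,5)$. This has conditional probability $O(e^{-cr})$.
- $W_\kappa\in B(z,r\rho_z)$. For each path, this holds on a set of $z$ of $\mu$-mass at most $r^C$.

Both contributions are negligible. The restriction $\tau_z\le\kappa$ is now redundant.

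We may also restore the bad $z$. The sum is bounded by $C|X\cap B(z,5\rho_z)|\mathbf 1_{\mathcal V_z}$. By Cauchy–Schwarz, the mean of this count on the bad event is at most $e^{-cr^{1/3}}$, and (3) applies. We obtain
$$2^{-r}\,\mathbb E\Big[\Phi\sum_{k<\kappa}f(2^{-r}k)\,\frac1r\int_Z\psi(\phi_zW_k)\,\mu(dz)\Big].$$

Now $\mu(dz)/r=dz/(\omega_d\rho_z^d)$. By the continuity and symmetry of $\psi$, the normalized inner integral is $c_d+o(1)$, uniformly for $W_k\in K\setminus B(x,2r^2\rho)$. It is always bounded, and the excluded ball contains at most $r^C$ vertices in expectation. Replacing the Riemann sum by an integral proves (13). ∎

The factor $\Phi$ lets us pass from averages over samples to a typical fixed sample.

**Lemma 7 (Exponential lifetime).** *In the setting of Lemma 3, suppose $2^{-r}M\to a\in[0,\infty)$. The law of $(\zeta\wedge M)/M$ under $\mathbf P_X$ converges weakly, in probability, to that of $\min\{1,\xi/(c_da)\}$. For $a=0$ the limit is the constant $1$.*

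*Proof.* We may argue along subsequences. If $r>2\log_2n$, then $a=0$. By Lemma 1 the expected number of sinks in $K$ is at most $(n+1)(0.6^{r-1}+4^{-r})\to0$, and Lemma 3 finishes the proof.

Now let $r\le2\log_2n$. If $a=0$, Lemma 6 with $f=\Phi=1$ gives $\mathbb P(\zeta<\sigma)\to0$, which again suffices.

If $a>0$, take a Lipschitz $f$ with compact support in $[0,a)$, and choose
$$F_n(k)=f(2^{-r}k)-c_d\int_0^{2^{-r}k}f.$$
On $\{\sigma=M\}$, the integral in (13) is unchanged if $\kappa$ is replaced by $\zeta$, and $f(2^{-r}\zeta)\ne0$ forces $\zeta<\sigma$. Lemmas 3 and 6 therefore give
$$\mathbb E\Phi^2=\mathbb E[\Phi F_n(\zeta)]\to0.$$

Along a further subsequence, $\Phi\to0$ almost surely for a countable dense family of such $f$. Every limit $\mathcal L$ on $[0,\infty]$ of the $\mathbf P_X$-laws of $2^{-r}\zeta$ then satisfies $\mathcal L(dt)=c_d\,\mathcal L((t,\infty])\,dt$ on $[0,a)$. Hence $\mathcal L((t,\infty])=e^{-c_dt}$ for $t<a$. ∎

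### A.4 Excluding rare long walks

When $\theta_n\to0$, the expected gain in density is small, so rare long walks could dominate it. The next bound concerns the walk without any stopping. Choose $c_0>0$ so that $B(x,2c_0)$ has no critical point, and let $\mathcal R=\max_k\|W_k-x\|$.

**Lemma 8.** *For $e^{r^2}\le u\le c_0/\rho$, we have $\mathbb P(\mathcal R>u\rho)\le u^{-3}$. Consequently $\mathbb E\,(p(W_\zeta)-p(x))^2\le\rho^2e^{Cr^2}$.*

*Proof.* Put $L=\ln u\ge r^2$. Let $\Omega$ be the event that every ball of radius $L\rho$ centered in $B(x,u\rho)$ contains between $r+1$ and $L^{d+1}$ vertices. A net and Chernoff bounds give $\mathbb P(\Omega^c)\le Cu^de^{-cL^2}\le u^{-4}$. Put $a_j=10jL\rho$ and $t_j=\mathbb P(\mathcal R>a_j)$, and fix $j$ with $a_{j+1}\le u\rho$.

For a set $S$ of $r+1$ new points, let $\mathcal T_S$ be the following event for the original sample and walk:

- $S$ lies in the annulus $a_j<\|\cdot-x\|\le a_{j+1}$, and its diameter is less than its distance to the vertices;
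- for some $k$ with $W_0,\dots,W_k\in B(x,a_{j+1})$, all of $S$ is higher than $W_k$ and lies in the interior of its neighbor ball.

**Such a set traps the walk.** Inserting $S$ does not alter the walk until its neighbor ball first contains a point of $S$. On $\mathcal T_S$ this happens by time $k$. The nearest point of $S$ is then a higher neighbor, and is chosen with probability at least $1/r$. The walk cannot leave $S$. It therefore has $a_j<\mathcal R\le a_{j+1}$, and $S$ consists of the final sink and its neighbors.

A given sample and path determine at most one such $S$. So the Mecke formula gives
$$t_j-t_{j+1}\ge\frac1{r\,(r+1)!}\int\mathbb P(\mathcal T_S)\,\mu^{r+1}(dS).\tag{16}$$

**There are many such sets.** Suppose $\Omega$ holds and $\mathcal R>a_{j+1}$. Let $k_0$ be the first time the distance from $x$ exceeds $a_j+5L\rho$. The walk leaves $B(W_{k_0},L\rho)$ within $L^{d+1}$ further steps. One of these steps, say from $W_k$, has length at least $\rho L^{-d}$. Thus $\rho L^{-d}\le R(W_k)\le L\rho$, and the neighbor ball of $W_k$ lies in the annulus.

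By Taylor's theorem, that neighbor ball contains a ball of radius $R(W_k)/4$ on which $p>p(W_k)$. This smaller ball has at most $r$ vertices. It therefore contains an open vertex-free ball of radius $R(W_k)/(4r+4)\ge4\varepsilon$, where $\varepsilon=\rho L^{-d-1}$. The event $\mathcal T_S$ holds for every $S$ in the concentric ball of radius $\varepsilon$.

So (16) gives
$$t_j-t_{j+1}\ge\delta\,(t_{j+1}-u^{-4}),\qquad\delta=\frac{(cL^{-d(d+1)})^{r+1}}{r\,(r+1)!}\ge e^{-C\sqrt L\ln L}\ge u^{-1/2}.$$
Iterating $\lfloor u/(10L)\rfloor$ times yields
$$\mathbb P(\mathcal R>u\rho)\le u^{-4}+(1+\delta)^{-\lfloor u/(10L)\rfloor}\le u^{-3}.$$
The moment bound follows from $0\le p(W_\zeta)-p(x)\le C\min\{\mathcal R,c_0\}$. ∎

### A.5 The limit of the score

**Theorem 1 (restated).** *If $r,T\to\infty$ and $x$ is a point of a cluster other than its mode, then (1) and (a)–(c) hold.*

*Proof.* Put $N=\min\{T,2^r\}$. Passing to subsequences, assume that $\theta_n=\rho N\to\theta$ and that $T/2^r$ converges, both in $[0,\infty]$.

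**Case 1: $\theta>0$.** Let $\mathcal C$ be the component of $\{p\ge p(x^*)-\varepsilon\}$ containing $x^*$. For small $\varepsilon$, we have $p\le p(x^*)$ on $\mathcal C$, and $\mathcal C$ is at positive distance from the rest of that level set. Since $r=o(n)$, the largest neighbor radius in $\mathcal C$ tends to $0$ in probability. So with probability $1-o(1)$ no walk can leave $\mathcal C$.

Choose $s_0$, before the arrival at $x^*$, with $\gamma_x(s_0)$ in the interior of $\mathcal C$. Let $K$ be a thin closed tube around $\gamma_x[0,s_0]$, and let $M=\lfloor s_0/\rho\rfloor=O(2^r)$. Lemmas 3 and 7 and the boundedness of $p$ give
$$\mathbf E_X\,p(W_{\zeta\wedge T\wedge M})-\mathbb E\,p\big(\gamma_x(\min\{\rho\Lambda,s_0\})\big)\to0\quad\text{in probability.}$$
Removing the cutoffs $M$ and $s_0$ changes each term by at most $\varepsilon+o_{\mathbb P}(1)$. The denominator of (1) has a positive limit, so (1) follows.

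**Case 2: $\theta=0$.** Let $K=B(x,c_0)$ and $H=p(W_{\zeta\wedge T})-p(x)$. Put $\beta=b_dp(x)^{-1/d}\|\nabla p(x)\|$ and $\Lambda_\infty=\lim\Lambda/N$.

Apply Lemmas 3 and 7 with $M=\lfloor AN\rfloor$, and let $A\to\infty$. The $\mathbf P_X$-law of $H/(\rho N)$ converges weakly, in probability, to that of $\beta\Lambda_\infty$. By dominated convergence, the denominator of (1) is $(1+o(1))\rho N\beta\,\mathbb E\Lambda_\infty$. It remains to show that $H/(\rho N)$ is uniformly integrable under $\mathbb P$.

Now take $M=T$. We first show that $\kappa/N$ is uniformly integrable. If $T=O(N)$, it is bounded. Otherwise $N=2^r$, and $\theta=0$ forces $r\le2\log_2n$. Lemma 6 with $f=\Phi=1$ then gives $\limsup\mathbb E\kappa/N\le1/c_d$. Lemmas 3 and 7, applied as above, give $\kappa/N\Rightarrow\xi/c_d$. For nonnegative variables these two facts imply uniform integrability.

Let $\mathcal W$ be the event that $W_\kappa$ is a wide vertex in $K$. Off $\mathcal W$, the gain $H$ is at most a constant times the length of the path up to $\kappa$. This includes exit from $K$, since the path then has length at least $c_0$. Thus
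$$H\le C\rho\kappa+Cr\rho I+H\mathbf 1_{\mathcal W}.$$
The middle term has mean $o(\rho N)$ by (4). The last term has mean $o(\rho)$:

- If $r>2\log_2n$, then $\mathbb P(\mathcal W)\le(n+1)4^{-r}=o(\rho)$, and $H$ is bounded.
- If $r\le2\log_2n$, Lemmas 1 and 2 give $\mathbb P(\mathcal W)\le e^{-cr^3}$. Apply Cauchy–Schwarz and Lemma 8.

This proves (1). Statements (a)–(c) follow by evaluating its denominator, using $\beta/p(x)=d\,b_d\|\nabla p^{-1/d}(x)\|$. ∎

### A.6 The sharp threshold

Let $F_\theta$ denote the limit in Theorem 1(b), and put $F_0=-\|\nabla p^{-1/d}\|$. These functions are continuous on each cluster minus its mode.

**Lemma 9 (Rigidity).** *Let $0\le\theta<\infty$, and let $\mathcal X$ be a cluster with mode $x^*$. Suppose that $p(y)>p(y')$ implies $F_\theta(y)\ge F_\theta(y')$ on $\mathcal X\setminus\{x^*\}$. Then $p$ is radially symmetric about $x^*$.*

*Proof.* Take two points at the same level and move either one slightly uphill. The hypothesis and continuity show that $F_\theta$ is a function of $p$ on $\mathcal X\setminus\{x^*\}$.

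We claim that $\|\nabla p\|$ is also a function of $p$ there. For $\theta=0$ this is immediate. For $\theta>0$, write
$$V(y)=\mathbb E\,p(\gamma_y(\theta\xi/c_d))=p(y)/F_\theta(y)=\Psi(p(y)).$$
Along the flow, $\dot V=(c_d/\theta)(V-p)>0$ and $\dot p=b_dp^{-1/d}\|\nabla p\|>0$. The right derivative of $\Psi$ therefore exists and satisfies
$$\Psi'(p)\,b_d\,p^{-1/d}\|\nabla p\|=(c_d/\theta)(\Psi(p)-p)>0.$$
This proves the claim. Write $\|\nabla p\|=w(p)$.

Since $\|\nabla p\|^2$ is constant on level surfaces, $\nabla^2p\,\nabla p$ is parallel to $\nabla p$. Thus the gradient lines in $\mathcal X$ are straight, and they end at $x^*$. Moreover,
$$\|y-x^*\|=\int_{p(y)}^{p(x^*)}\frac{dt}{w(t)}.$$
So on $\mathcal X$, both $p$ and $\|\nabla p\|$ are functions of the distance to $x^*$.

Suppose a ray from $x^*$ first leaves $\mathcal X$ at a finite distance. The exit point must be critical, since otherwise the gradient line would extend through it. No other ray stays in $\mathcal X$ longer, since by continuity it would then contain a critical point of $\mathcal X\setminus\{x^*\}$. Applying this to every ray shows that they all exit at the same distance. This gives a sphere of critical points, which is impossible for a Morse function when $d\ge2$. Hence $\mathcal X=\mathbb R^d$. ∎

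**Theorem 2 (restated).** *For $p$ not radially symmetric, untruncated FlowRank is asymptotically layer-preserving exactly under (2). With $T=\lceil\log n\rceil$, it fails to be so if $r\to\infty$ and $r=o(n/\log^dn)$.*

*Proof.* We first transfer Theorem 1 to the sample. By the Mecke formula and dominated convergence, each of (a)–(c) implies the following for every $\varepsilon>0$: the expected number of sample points whose normalized score is more than $\varepsilon$ from its limit is $o(n)$. These points belong to $o(n^2)$ pairs in expectation.

Let $\Delta$ be the left side of (2). Then $\rho2^r=(r/(\omega_d\log n))^{1/d}\,2^{\Delta}$, so (2) is equivalent to $\rho2^r\to\infty$.

**Sufficiency.** Under (2), Theorem 1(a) applies. Apart from $o(n^2)$ pairs, a wrongly ordered pair in the cluster of $x^*$ satisfies $0<p(y)-p(y')\le2\varepsilon p(x^*)$. The $p\otimes p$ measure of all such pairs tends to $0$ with $\varepsilon$.

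**Necessity.** If (2) fails, there is a subsequence on which either $r$ is constant, or $r\to\infty$ and $\rho2^r\to\theta<\infty$.

Suppose $r$ is constant, and insert two distinct non-critical points $y,y'$. Their neighbor radii tend to $0$ in probability. By the conditional description in the proof of Lemma 1, each is a sink with probability tending to $2^{-r}$, and the two events are asymptotically independent. A point has score $1$ exactly when it is a sink, and otherwise its score is smaller. So
$$\liminf\mathbb P\big(\mathsf{FR}(y)<\mathsf{FR}(y')\big)\ge2^{-r}(1-2^{-r}).$$
The Mecke formula and Fatou's lemma give $\Omega(n^2)$ reversed pairs in expectation.

In the other case, Lemma 9 gives $y,y'$ in one cluster with $p(y)>p(y')$ and $F_\theta(y)<F_\theta(y')$. Both inequalities persist, with a margin, on two small balls. By Theorem 1(b) or (c), all but $o(n^2)$ of the $\Theta(n^2)$ pairs from these balls are reversed.

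Finally, let $T=\lceil\log n\rceil$, $r\to\infty$ and $r=o(n/\log^dn)$. Then $\theta_n\le\rho T\to0$, and the same argument applies with $F_0$. ∎

All the reversals above are strict, so no tie-breaking rule avoids the lower bound.

### A.7 The contents of the core

*Proof of Corollary 1.* The critical set has measure zero. Choose $t>0$ so that $\{\|\nabla p^{-1/d}\|\le3t\}$ has probability less than $\alpha$. By Theorem 1(c), apart from $o_{\mathbb P}(n)$ exceptional points, every sample point in $\{\|\nabla p^{-1/d}\|<t\}$ outranks every sample point outside the first set. This proves the first claim.

The closures of the clusters form a locally finite closed cover of $\mathbb R^d$. If there are at least two, then two of them meet, by connectedness. Their intersection is closed and invariant under gradient ascent, so it contains a critical point. ∎

*Proof of Proposition 1.* The variable $S_n$ counts sinks in $B$. A sink for one value of $r$ is a sink for all smaller values, so it suffices to treat $r\to\infty$. We use the estimates above with $K=B$ and no added point $x$. If $r-\log_2n\to\infty$, Lemma 1 gives $\mathbb ES_n\to0$.

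Suppose $r-\log_2n\to-\infty$. The number of narrow sinks has mean $(1+o(1))2^{-r}\mu(B)\to\infty$, and the number of other sinks has mean at most $4^{-r}\mu(B)$. The events that $z$ and $z'$ are narrow sinks are independent when $\|z-z'\|>5\rho_z$.

Given a narrow sink at $z$, Steps 1 and 3 of Lemma 6 show that, except with probability $e^{-cr^{1/3}}$, the nearby configuration follows $\nu$ and is ordered by height. In that case (7) and (8) exclude any other sink within $5\rho_z$. By Cauchy–Schwarz, the conditional mean number of such sinks is $o(1)$.

By the Mecke formula, the variance of the number of narrow sinks is therefore at most $1+o(1)$ times its mean. Chebyshev's inequality completes the proof. ∎

## B Limitations and Future Directions

1. **The model.** Our densities are smooth and fixed, whereas the model of [1] has layers of constant density. The results show how far its core-detection guarantee can be extended. They do not contradict that guarantee under its own assumptions.

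2. **Exact density values.** Like [1, Theorem 1], we give FlowRank the true density. We do not analyze the random-walk density estimate used in the implementation.

3. **Fixed dimension.** The results are asymptotic, and we report no experiments. The experiments of [1] are high-dimensional, and their default $r=20$ exceeds $\log_2n$. Our theorems make no claim about those experiments.

4. **Remaining cases.** For radially symmetric densities, the sufficiency proof in A.6 still applies, but we do not claim that (2) is necessary. For bounded $r$ we prove failure without identifying the limiting law of the scores. We also have no closed form for $c_d$.
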